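# The Value of Hindsight and Adaptivity in Dynamic Node Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic node packing problem of Muir and Toriello, the edges of an $n$-node graph appear independently with known probabilities. A decision maker builds a packing (an independent set) one node at a time, and sees a node's edges only after committing to it. We determine how much is lost by not knowing the graph. For arbitrary edge probabilities and non-negative node weights, the expected weight of the best packing in hindsight is at most $O(\sqrt{\log n/\log\log n})$ times the value of an optimal policy, and this order is attained. For the cardinality objective, a fixed ordering of the nodes meets the same guarantee. Fixed orderings are nevertheless not within a constant factor of optimal: we construct unit-weight instances on which every ordering loses a factor $\Omega(\sqrt{\log n}/(\log\log n)^{5/2})$ against an adaptive policy. The worst-case adaptivity gap for the cardinality objective is therefore $(\log n)^{1/2+o(1)}$. The upper bounds rest on an entropy argument. They concern the existence of good policies rather than their efficient computation.

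## 1 Introduction

Node packing asks for a maximum-weight set of pairwise non-adjacent nodes in a graph. It is the standard model for choosing among activities that conflict in pairs, such as jobs on a shared machine or transmitters on a shared channel. In such settings, the conflicts that an activity causes may become known only after it has been accepted.

Muir and Toriello [15] introduced the *dynamic node packing* (DNP) problem to capture this situation. Each pair of nodes is joined independently with a known probability. The decision maker repeatedly selects an available node, collects its weight, and then learns which other nodes it excludes. They showed that the problem is NP-hard on stars, and described its polytope of achievable probabilities for uniform cliques, triangles, paths and cycles.

Their study raises two basic questions about general instances. The first concerns upper bounds. Their experiments measure every method against the *hindsight optimum*, the expected weight of a best packing in the realized graph. On dense instances, their best heuristic earns between 75% and 88% of this value, while their strongest linear relaxations are about two to three times as large as it. The hindsight optimum is thus by far the best bound they have for these instances, but it comes with no guarantee. How far can it be from the true optimum?

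The second question concerns policies. On stars, uniform cliques and triangles, they show that it is optimal to fix an ordering in advance and select each node in turn if it is available. Is some ordering always nearly optimal?

We call the ratio of the hindsight optimum to the optimal value the *hindsight gap*, and the ratio of the optimal value to that of the best ordering the *adaptivity gap*. We prove three results.

1. For arbitrary probabilities and non-negative weights, the hindsight gap is $O(\sqrt{\log n/\log\log n})$. This is tight up to a constant factor, even with unit weights (Theorems 4.4 and 4.5). In the upper bound, $n$ can be replaced by the ratio of the total node weight to the hindsight optimum.

2. With unit weights, some fixed ordering is within the same factor of the hindsight optimum (Theorem 4.4).

3. There are instances with unit weights and probabilities in $\{0,1/2,1\}$ whose adaptivity gap is $\Omega(\sqrt{\log n}/(\log\log n)^{5/2})$ (Theorem 5.5). Together with the second result, this determines the worst-case adaptivity gap for unit weights up to a factor $O((\log\log n)^2)$.

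The square root in the upper bounds comes from a trade-off. Suppose that the packing chosen in hindsight has $k$ nodes, and that its prior probability of being a packing is $e^{-Dk}$. If $D$ is small, a policy can draw such a set from a simulated graph and thin it, losing a factor of about $D/\log D$. If $D$ is large, then each such set is unlikely, so the hindsight packing has entropy at least $Dk$. High entropy means that there are many alternative choices, and a policy can use them to avoid the edges that actually appear. This loses a factor of about $(\log n)/D$. The smaller of the two losses is $O(\sqrt{\log n/\log\log n})$.

Section 2 discusses related work. Section 3 defines the problem and proves two preliminary lemmas. Sections 4 and 5 treat the hindsight gap and the adaptivity gap, and Section 6 lists open questions.

## 2 Literature Review

The hindsight optimum is the simplest information relaxation of a stochastic dynamic program [3]. Besides its role in [15], it is the benchmark in Gong and Toriello's study of interval scheduling with random start and end times [11]. We are not aware of earlier results on the worst-case order of either gap for the DNP.

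The uniform case is well understood. In $G(n,p)$ with constant $p\in(0,1)$, the greedy algorithm finds a packing of asymptotically half the maximum size [12]. Greedy is an optimal DNP policy on these instances [15, Proposition 4.1], so their hindsight gap tends to two. Gamarnik, Kızıldağ and Warnke [9] show that this factor persists for online algorithms with a limited amount of look-ahead. Largest cliques and packings in inhomogeneous random graphs are studied in [7, 14], where logarithms of the pair probabilities play the role of edge weights, as they do here. Those works concern graphons and block models, whereas we assume no structure on the probabilities.

A comparison between an online policy and the hindsight optimum is known as a prophet inequality. Göbel et al. [10] give such results for node packing in graphs of bounded inductive independence. For general downward-closed constraints, polylogarithmic bounds are known [16, 17, 18]. In those models, the decision maker sees an element's value before accepting it. In the DNP the values are known, the constraint is random, and the conflicts caused by a selection are revealed only afterwards.

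The study of adaptivity gaps in stochastic packing goes back to Dean, Goemans and Vondrák. They showed that the gap is constant for stochastic knapsack [6] and can grow polynomially with the number of resources in more general packing problems [5].

We borrow several tools. Lemma 3.3 adjusts acceptance probabilities to meet prescribed marginals, a standard device in online contention resolution [1]. Theorem 4.2 is a variant of the *simulate-then-replace* algorithm of Aminian, Niazadeh and Nuti [2], which implements Gibbs distributions online under a deterministic constraint. The graphs in Section 5 have partial assignments as nodes, as in Feige et al. [8]. They also use error-correcting codes, as does the lower bound of [18] in a different model.

## 3 Problem Statement and Preliminary Results

An instance consists of a node set $N=\{1,\dots,n\}$, probabilities $p_{ij}=1-q_{ij}\in[0,1]$, and a non-zero weight vector $w\in\mathbb R^N_+$. We label the nodes so that $w_1\ge\dots\ge w_n$, and write $[j]=\{1,\dots,j\}$ and $w(T)=\sum_{j\in T}w_j$. In the *cardinality case*, all weights equal one.

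The random graph $G$ contains each pair $\{i,j\}$ independently with probability $p_{ij}$. An unselected node is *available* if it has no selected neighbor. A policy selects available nodes one at a time and observes the edges of each selected node. We allow policies to randomize and to stop early; neither changes the optimal expected weight $v^*$.

A *list* is a sequence of distinct nodes. It is executed by scanning the nodes in turn and selecting each one that is available. An *ordering* is a list of all the nodes, and $v^{\rm ord}$ denotes the largest expected weight of an ordering. Appending nodes to a list cannot lower its value, so any random list drawn independently of $G$ has value at most $v^{\rm ord}$. Finally, $v^{\rm hs}$ is the expected maximum weight of a packing of $G$. Thus
$$v^{\rm ord}\le v^*\le v^{\rm hs}.$$

We express the upper bounds in terms of
$$\ell=\ln\frac{e\,w(N)}{v^{\rm hs}}.$$
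Since $w_1\le v^{\rm hs}\le w(N)\le nw_1$, we have $1\le\ell\le 1+\ln n$.

Let $a_{ij}=-\ln q_{ij}\in[0,\infty]$, with the convention $0\cdot\infty=0$. For $T\subseteq N$, define
$$a_j(T)=\sum_{i\in T,\ i<j}a_{ij},\qquad a(T)=\sum_{j\in T}a_j(T),\qquad c(T)=\sum_{j\in T}w_j\,a_j(T).$$
The set $T$ is a packing of $G$ with probability $e^{-a(T)}$. We call $c(T)$ its *conflict cost*. In the cardinality case, $c(T)=a(T)$.

**Observation 3.1.** *Suppose a policy scans the nodes in a fixed sequence, and the only information about $G$ that it uses is whether each node is available when scanned. Given the scan so far, the pairs with an unscanned endpoint are still independent and have their original probabilities. In particular, if the sequence is $1,\dots,n$ and $A$ is the set selected so far, then the next node $j$ is available with probability $e^{-a_j(A)}$.*

This holds because the scan so far depends only on the policy's own randomness and on edges between scanned nodes.

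### 3.1 An Entropy Inequality

A *hindsight packing* is a set $S$, chosen as a function of $G$, that is always a packing of $G$. We write $X_j$ for the indicator of $j\in S$, and $S^*$ for a maximum-weight packing, with ties broken by a fixed rule.

Let $H$ denote entropy in natural units; we use only its basic properties [4]. The function $f(x)=x\ln(e/x)$ is concave and increasing on $[0,1]$. Since $-(1-x)\ln(1-x)\le x$, a Bernoulli variable with mean $x$ has entropy at most $f(x)$.

**Lemma 3.2.** *Every hindsight packing $S$ satisfies*
$$\mathbb E[c(S)]\le\sum_{j\in N}w_j\,H(X_j\mid X_1,\dots,X_{j-1})\le \ell\, v^{\rm hs}.$$

*Proof.* If $S\cap[k]=T$, then $T$ is a packing. Hence $\mathbb P(S\cap[k]=T)\le e^{-a(T)}$. Taking logarithms and averaging over $T$ gives
$$\sum_{j\le k}\mathbb E[X_j\,a_j(S)]=\mathbb E[a(S\cap[k])]\le H(X_1,\dots,X_k)=\sum_{j\le k}H(X_j\mid X_1,\dots,X_{j-1}).$$
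Multiply by $w_k-w_{k+1}\ge0$, where $w_{n+1}=0$, and sum over $k$. This proves the first inequality.

Conditioning does not increase entropy, so the middle expression is at most $\sum_j w_jf(\mathbb E[X_j])$. By concavity and monotonicity, this is at most $w(N)f(v^{\rm hs}/w(N))=\ell v^{\rm hs}$. □

### 3.2 Sets with Low Conflict Cost

A list can recover a good part of any set whose conflict cost is small relative to its weight.

**Lemma 3.3.** *For every $T\subseteq N$ and every $\Delta>1$,*
$$w(T)\le\frac{2\Delta}{\ln\Delta}\,v^{\rm ord}+\frac{c(T)}{\Delta}.$$

*Proof.* Let $T'=\{j\in T: a_j(T)\le\Delta\}$, so that $w(T\setminus T')\le c(T)/\Delta$. Put $\rho=(\ln\Delta)/(2\Delta)$. We list the nodes of $T'$ in increasing order, including each $j$ independently with a probability $\lambda_j$. We choose these probabilities inductively so that each node of $T'$ is selected with probability exactly $\rho$.

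Suppose this has been done for the nodes before $j$, and let $A$ be the set selected among them. By Observation 3.1 and Jensen's inequality, $j$ is available with probability
$$\mathbb E\big[e^{-a_j(A)}\big]\ge e^{-\rho\, a_j(T')}\ge e^{-\rho\Delta}=\Delta^{-1/2}\ge\rho .$$
A suitable $\lambda_j\le 1$ therefore exists. It follows that $v^{\rm ord}\ge\rho\,w(T')$. □

Applying Lemma 3.3 to $T=S^*$ with $\Delta=2\ell$, taking expectations and using Lemma 3.2, we obtain for every instance
$$v^{\rm hs}\le\frac{8\ell}{\ln(2\ell)}\,v^{\rm ord}. \tag{1}$$
This bound is of order $\log n/\log\log n$. To improve it, we show that a large conflict cost is itself evidence of a good policy.

## 4 The Hindsight Gap

We bound the conflict cost of a hindsight packing in two ways: by the value of an adaptive policy for general weights, and by the value of a list in the cardinality case. We then combine these bounds with Lemma 3.3.

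### 4.1 General Weights

The following policy generates a copy of the hindsight packing one node at a time, and selects some of its nodes. If a node's conditional probability of joining the copy is smaller than its probability of being available, the two events can be coupled without changing the copy's distribution.

**Proposition 4.1.** *Every instance has a hindsight packing $S$ with*
$$\mathbb E[w(S)]\ge \tfrac12v^{\rm hs}\qquad\text{and}\qquad\mathbb E[c(S)]\le 3\ell\, v^*+\tfrac32 v^{\rm hs}.$$

*Proof.* For $i\in S^*$, let $F_i=\sum_{j\in S^*,\,j>i}a_{ij}w_j$, so that $\sum_{i\in S^*}F_i=c(S^*)$. Define $S=\{i\in S^*:F_i\le2\ell w_i\}$. The discarded nodes have total weight at most $c(S^*)/(2\ell)$, so Lemma 3.2 gives $\mathbb E[w(S)]\ge v^{\rm hs}/2$. Moreover, every realization of $S$ satisfies
$$\sum_{j\in S,\ j>i}a_{ij}w_j\le2\ell\, w_i\qquad\forall i\in S. \tag{2}$$

The policy scans the nodes $1,\dots,n$. It maintains a simulated set $R$ and the selected set $A\subseteq R$, both initially empty. On reaching node $j$, it computes
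$$\pi_j=\mathbb P(j\in S\mid S\cap[j-1]=R),\qquad \eta_j=\min\{\ln(1/\pi_j),\,\ell\},\qquad \alpha_j=\frac{\pi_j}{\ell}\max\{\eta_j-a_j(A),\,0\},$$
where $\pi_j$ is computed from the distribution of $S$ at the current value of $R$. If $\pi_j=0$, the policy moves to the next node. Otherwise $R\cup\{j\}$ is a packing with positive probability, so $a_j(A)$ is finite, and the policy takes two steps.

1. If $j$ is available, it selects $j$ with probability $\alpha_je^{a_j(A)}$. A selected node is added to both $A$ and $R$.
2. If $j$ was not selected, for either reason, it adds $j$ to $R$ with probability $(\pi_j-\alpha_j)/(1-\alpha_j)$.

These are valid probabilities. If $\alpha_j>0$, then $\alpha_je^{a_j(A)}\le\pi_je^{\eta_j}\le1$. Also $\alpha_j\le\pi_j$, and $\alpha_j=0$ when $\pi_j=1$.

By Observation 3.1, given the earlier steps, $j$ enters $A$ with probability $\alpha_j$ and enters $R$ with probability $\pi_j$. By induction, $R\cap[j]$ has the distribution of $S\cap[j]$ for every $j$. In particular, each $\pi_j$ is well defined, and the final set $R$ satisfies (2).

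Let $\Psi=\sum_jw_j\mathbb E[\pi_j\eta_j]$. Since $\ell\alpha_j\ge\pi_j\eta_j-\pi_ja_j(A)$, the final sets satisfy
$$\begin{aligned}
\ell\,\mathbb E[w(A)]&\ge\Psi-\mathbb E\Big[\sum_{j\in R}w_j\,a_j(A)\Big]\\
&=\Psi-\mathbb E\Big[\sum_{i\in A}\ \sum_{j\in R,\ j>i}a_{ij}w_j\Big]\ \ge\ \Psi-2\ell\,\mathbb E[w(A)],
\end{aligned}$$
where the last step uses $A\subseteq R$ and (2). Hence $\Psi\le3\ell v^*$.

It remains to compare $\Psi$ with the conflict cost. The function $x\mapsto x(\ln(1/x)-\ell)$ has maximum $e^{-\ell-1}$. Therefore
$$H(X_j\mid X_1,\dots,X_{j-1})\le\mathbb E[f(\pi_j)]\le\mathbb E[\pi_j\eta_j]+e^{-\ell-1}+\mathbb E[X_j].$$
As $w(N)e^{-\ell-1}=e^{-2}v^{\rm hs}$, Lemma 3.2 gives $\mathbb E[c(S)]\le\Psi+(1+e^{-2})v^{\rm hs}$, and the result follows. □

### 4.2 Gibbs Distributions and the Cardinality Case

For $\lambda\in[0,1]^N$, define a distribution on subsets of $N$ by
$$\mu_\lambda(T)=\frac1{Z_\lambda}\,e^{-a(T)}\prod_{j\in T}\lambda_j,$$
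where $Z_\lambda$ is the normalizing constant. We show that a random list can produce exactly this distribution.

As in [2], we start from a simulated sample and replace its coordinates by real decisions one at a time. We use a Metropolis step, because its acceptance probability is a product of two factors. One can be simulated in advance, and the random edges supply the other.

**Theorem 4.2.** *For every instance and every $\lambda\in[0,1]^N$, there is a random increasing list, independent of $G$, whose selected set has distribution $\mu_\lambda$.*

*Proof.* Draw $Y\sim\mu_\lambda$ independently of $G$. Omit the nodes of $Y$ from the list. Include each $j\notin Y$ independently with probability $\lambda_j\prod_{k\in Y,\,k>j}q_{jk}$. Let $A$ be the selected set, and put $Y_j=(A\cap[j])\cup(Y\setminus[j])$. Then $Y_0=Y$ and $Y_n=A$. We show by induction that $Y_j\sim\mu_\lambda$.

Fix $T\subseteq N\setminus\{j\}$ and let $\beta=\lambda_j\prod_{i\in T}q_{ij}$, so that $\mu_\lambda(T\cup\{j\})=\beta\mu_\lambda(T)$. If $Y_{j-1}=T\cup\{j\}$, then $j$ is not listed and $Y_j=T$. If $Y_{j-1}=T$, then $j$ is listed with probability $\lambda_j\prod_{k\in T,\,k>j}q_{jk}$. Independently, it is available with probability $\prod_{i\in T,\,i<j}q_{ij}$. It is thus selected with probability $\beta$. Consequently,
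$$\begin{aligned}
\mathbb P(Y_j=T\cup\{j\})&=\beta\mu_\lambda(T)=\mu_\lambda(T\cup\{j\}),\\
\mathbb P(Y_j=T)&=(1-\beta)\mu_\lambda(T)+\mu_\lambda(T\cup\{j\})=\mu_\lambda(T).
\end{aligned}$$
This completes the induction. □

**Proposition 4.3.** *In the cardinality case, $\mathbb E[c(S^*)]\le4\ell\, v^{\rm ord}+\tfrac32v^{\rm hs}$.*

*Proof.* Take $\lambda=(1,\dots,1)$ and $Z=Z_\lambda=\sum_Te^{-a(T)}$. By Jensen's inequality, every random set $T$ with $\mathbb E[a(T)]<\infty$ satisfies
$$H(T)-\mathbb E[a(T)]\le\ln Z, \tag{3}$$
with equality when $T\sim\mu_\lambda$.

A uniformly random bipartition of $N$ separates each pair with probability $1/2$. Hence some fixed bipartition $N_1,N_2$ satisfies
$$\mathbb E[a(S^*\cap N_1)]+\mathbb E[a(S^*\cap N_2)]\le\tfrac12\mathbb E[a(S^*)].$$
On the other hand, subadditivity and Lemma 3.2 give
$$H(S^*\cap N_1)+H(S^*\cap N_2)\ge H(S^*)\ge\mathbb E[a(S^*)].$$
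Applying (3) to both parts and adding, we get $\mathbb E[a(S^*)]\le4\ln Z$.

Now let $A\sim\mu_\lambda$. Theorem 4.2 gives $\mathbb E|A|\le v^{\rm ord}$. By the equality case of (3), subadditivity and the properties of $f$,
$$\ln Z\le H(A)\le n f\Big(\frac{v^{\rm ord}}n\Big)=\ell\, v^{\rm ord}+v^{\rm ord}\ln\frac{v^{\rm hs}}{v^{\rm ord}}\le\ell\, v^{\rm ord}+\frac{v^{\rm hs}}e.$$
Since $4/e<3/2$, the result follows. □

### 4.3 The Tight Bound

Let $\varphi(x)=\sqrt{x/\ln(ex)}$. This function is non-decreasing for $x\ge1$, so
$$\varphi(\ell)\le\varphi(1+\ln n)=O\big(\sqrt{\log n/\log\log n}\big).$$

**Theorem 4.4.** *Every instance satisfies*
$$v^{\rm hs}\le100\,\varphi(\ell)\,v^*.$$
*In the cardinality case, $v^{\rm hs}\le100\,\varphi(\ell)\,v^{\rm ord}$.*

*Proof.* Let $v=v^*$ for the first claim and $v=v^{\rm ord}$ for the second. By Proposition 4.1 or 4.3, respectively, there is a hindsight packing $S$ with $\mathbb E[w(S)]\ge v^{\rm hs}/2$ and $\mathbb E[c(S)]\le4\ell v+\frac32v^{\rm hs}$. Apply Lemma 3.3 to each realization of $S$ and take expectations. This gives
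$$\frac{v^{\rm hs}}2\le\Big(\frac{2\Delta}{\ln\Delta}+\frac{4\ell}\Delta\Big)v+\frac{3v^{\rm hs}}{2\Delta}.$$
Choose $\Delta=6\sqrt{\ell\ln(e\ell)}\ge6$. The last term is then at most $v^{\rm hs}/4$. Since $\ln\Delta\ge\frac12\ln(e\ell)$, the expression in parentheses is at most $(24+\frac23)\varphi(\ell)$. Rearranging proves both claims. □

We have not optimized the constant. The theorem shows in particular that the hindsight gap is bounded whenever $v^{\rm hs}$ is a constant fraction of the total weight.

All policies in the proof make a single pass through $1,\dots,n$. In the cardinality case the labeling is arbitrary, so the guarantee holds even if the nodes must be accepted or rejected in a prescribed order that is known in advance. A requirement of this kind arises in the scheduling applications that motivate [15].

The order of the bound cannot be improved.

**Theorem 4.5.** *For all sufficiently large $n$, there is an $n$-node cardinality instance with $v^{\rm hs}/v^*=\Omega(\sqrt{\log n/\log\log n})$.*

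*Proof.* For $k\ge2$, take $M=k^{k(k-1)/2}$ groups of $k$ nodes. Set $p_{ij}=1$ between groups and $q_{ij}=1/k$ within groups. After the first selection, the expected number of available nodes is $(k-1)/k$, so $v^*<2$. Each group is a packing independently with probability $1/M$, so $v^{\rm hs}\ge(1-1/e)k$.

Given $n$, choose the largest $k$ with $kM\le n$. Pad the instance to $n$ nodes by adding nodes that are adjacent to all others with probability one. This changes none of $v^{\rm ord}$, $v^*$ and $v^{\rm hs}$. By maximality, $\ln n<(k+1)^2\ln(k+1)$. For large $n$ we also have $k+1\le\ln n$, and so $k+1>\sqrt{\ln n/\ln\ln n}$. □

The result has a polyhedral form. Let $Q$ be the polytope of achievable probabilities, that is, the set of vectors of selection probabilities of policies, with early stopping allowed. Let $Q^{\rm hs}$ be the Minkowski average, over the realizations of $G$, of their node packing polytopes.

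**Corollary 4.6.** *For arbitrary edge probabilities, $Q\subseteq Q^{\rm hs}\subseteq\gamma Q$ with $\gamma=100\,\varphi(1+\ln n)$. In the worst case, this factor is optimal up to a constant.*

*Proof.* Given $G$, a policy outputs a random packing, which proves the first inclusion.

The polytope $Q$ is down-monotone in $\mathbb R^N_+$, because a policy can pretend to select a node and simulate its edges. Suppose that $z\in Q^{\rm hs}$ and $z/\gamma\notin Q$. By down-monotonicity, a non-negative vector $w$ separates $z/\gamma$ from $Q$. For these weights, $v^{\rm hs}\ge w^\top z>\gamma v^*$, contradicting Theorem 4.4. Optimality follows from Theorem 4.5. □

## 5 The Adaptivity Gap

Theorem 4.4 bounds the adaptivity gap in the cardinality case by $O(\sqrt{\log n/\log\log n})$. We now show that the exponent $1/2$ is correct.

In our instances, the decision maker fills a sequence of blocks. Each node records the earlier choices made in its block. No edge forces these records to agree, but a disagreement excludes almost everything in later blocks. An adaptive policy can keep the records in agreement, because it knows which nodes it has selected. An ordering could try to force agreement by selecting nodes of later blocks early. We arrange the information held by those nodes so that this works only a few times.

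### 5.1 Instances

Let $d$ be a sufficiently large integer, and set
$$g=2^d,\qquad r=gd^2,\qquad m=8r.$$
Fix a code $\mathcal C\subseteq\{0,1\}^m$ with minimum Hamming distance at least $r$ and $|\mathcal C|\ge8^r$. A greedy choice produces such a code, since a Hamming ball of radius $r$ has at most $(em/r)^r<2^{5r}$ points.

There are $g$ *blocks*, and block $b$ has *slots* $(b,1),\dots,(b,r)$. Each slot has its own $m$ binary variables, which form its *word*. The variables of a block are those of its slots.

Bisect the interval of blocks $[g]$ recursively. Each bisection gives a *split* $(I,J)$, with left half $I$ and right half $J$. For any blocks $b<b'$, exactly one split has $b\in I$ and $b'\in J$. Put $s_I=5d|I|$. Then
$$\sum_{(I,J)}2s_I=5r,\qquad\qquad\sum_{(I,J):\,b\in I}s_I<5dg\le r\quad\forall b\in[g]. \tag{4}$$
In particular, $s_I\le r$ for every split.

For each split $(I,J)$, every slot in $J$ will *copy* some of the variables of $I$.

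**Lemma 5.1.** *The copied variables can be chosen so that the following hold for each split $(I,J)$. Every slot in $J$ copies at most $rm$ variables of $I$. Given any $s_I$ slots in $J$ and any $s_I$ variables of $I$, one of these slots copies one of these variables.*

*Proof.* Treat each split separately and write $s=s_I$. Let each slot in $J$ draw $rm$ variables independently and uniformly from the $|I|rm$ variables of $I$. A given set of $s$ slots misses a given set of $s$ variables with probability at most $e^{-s^2/|I|}=e^{-5ds}$. The number of such pairs of sets is at most $(gr\cdot grm)^s=(8\cdot2^{5d}d^6)^s$, which is less than $e^{5ds}$ for large $d$. The union bound completes the proof. □

A node of slot $(b,i)$ is a partial assignment. It gives a codeword of $\mathcal C$ to each of the words of $(b,1),\dots,(b,i)$, and an arbitrary value to each variable copied by $(b,i)$. We say that the node copies the latter variables. All such assignments are nodes, and all nodes have weight one.

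Two distinct nodes are joined by a *sure edge*, with probability one, if

- they belong to the same slot, or
- they give different values to a variable that at least one of them copies.

Any other pair has edge probability $1/2$ if both nodes are in the same block, and $0$ otherwise. Note that two nodes in different slots of a block can disagree on a word of that block without having a sure edge.

Each block lies in the right half of at most $d$ splits. The number of nodes is therefore at most
$$n_d=gr\,2^{(d+1)rm},\qquad\text{where }\ln n_d=\Theta(d^5\,4^d). \tag{5}$$

**Proposition 5.2.** *This instance has $v^*\ge gr/2$.*

*Proof.* Fill the slots in lexicographic order, fixing one word at each step. At slot $(b,i)$, consider the $|\mathcal C|$ nodes that agree with all the words fixed so far, including on their copied variables. Select one that is available, and fix the word of $(b,i)$ accordingly.

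None of these nodes has a sure edge to a selected node. By Observation 3.1, each is available independently with probability $2^{-(i-1)}\ge2^{-r}$. The step thus fails with probability at most $e^{-4^r}$. With probability at least $1-gr\,e^{-4^r}\ge1/2$, all $gr$ slots are filled. □

### 5.2 Analysis of Orderings

Fix any ordering, and call the nodes it selects *picks*. The picks lie in distinct slots, so there are at most $gr$ of them. We use the following terms during the scan.

- A variable is *pinned* once some pick copies it. Any node that gives it a different value has a sure edge to that pick.
- A pick is *fresh* if it copies a variable that was not previously pinned.
- A split $(I,J)$ is *closed* once there are $s_I$ picks in $J$. By Lemma 5.1, fewer than $s_I$ variables of $I$ are then unpinned.
- A block is *frozen* once it lies in the left half of a closed split.

At the end of the scan, call a block *inconsistent* if two of its picks disagree on one of its words. A pick is *special* if at least one of the following holds:

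1. It is fresh, or it is among the first $s_I$ picks in $J$ for some split $(I,J)$.
2. It lies in an inconsistent block, or in a block to the right of one.
3. It is among the first $d^2$ picks in its block.

All other picks are *ordinary*.

**Lemma 5.3.** *There are always at most $8r$ special picks.*

*Proof.* A fresh pick lies in $J$ and pins a new variable of $I$, for some split $(I,J)$. Once this split is closed, that can happen fewer than $s_I$ times. Each split therefore accounts for at most $2s_I$ picks of the first kind, giving at most $5r$ in total by (4).

Suppose there is an inconsistent block, and let $b$ be the leftmost one. Two picks in $b$ disagree on at least $r$ of its variables. A slot that copies any of these variables contains no pick, because each of its nodes has a sure edge to one of the two. By Lemma 5.1, every split $(I,J)$ with $b\in I$ then has fewer than $s_I$ picks in $J$. These intervals $J$ cover all blocks to the right of $b$, so by (4) those blocks contain at most $r$ picks. Including block $b$, there are at most $2r$ picks of the second kind.

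There are at most $gd^2=r$ picks of the third kind. □

**Lemma 5.4.** *With probability at least $1-1/g$, both of the following hold.*

*(a) No ordinary pick is made in a block that is already frozen.*

*(b) No two consecutive picks are ordinary and lie in the same block.*

*Proof.* Condition on the scan up to and including the $k$-th pick. Fix a block $b$ that has $t\ge d^2$ picks at this time, and let $\varepsilon=2^{-t}$. Call a node of block $b$ a *candidate* if it is unscanned, has no sure edge to the first $k$ picks, and copies only pinned variables.

Candidates agree with all pinned values. Hence a candidate is determined by its slot and its codewords, and two candidates in different slots are adjacent with probability $1/2$. Call a candidate *alive* if it has no edge to the first $k$ picks. By Observation 3.1, candidates are alive independently with probability $\varepsilon$.

Suppose first that $b$ is frozen, so that fewer than $r$ of its variables are unpinned. Two candidates in the same slot would differ in a codeword, and hence in a pinned variable, which is impossible. There are thus at most $r$ candidates. The probability that pick $k+1$ is a candidate is at most $r\varepsilon$.

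Next, whether or not $b$ is frozen, we bound the probability that picks $k+1$ and $k+2$ are candidates that agree on their common words. Let $u$ and $u'$ be such candidates, in slots $(b,i)$ and $(b,i')$ with $i\ne i'$, where $u$ precedes $u'$ in the ordering. Let $\kappa(u)$ be the number of candidates before $u$. Let $\kappa_i(u')$ be the number of candidates before $u'$ that are outside slot $(b,i)$.

For $u$ and $u'$ to be the next two picks, both must be alive and no candidate before $u$ can be alive. In addition, no candidate before $u'$ and outside slot $(b,i)$ can be both alive and non-adjacent to $u$. The conditions on different candidates involve disjoint sets of pairs. The probability $P(u,u')$ that $u$ and $u'$ are the next two picks therefore satisfies
$$P(u,u')\le\varepsilon^2(1-\varepsilon)^{\kappa(u)}\qquad\text{and}\qquad P(u,u')\le\varepsilon^2(1-\varepsilon/2)^{\kappa_i(u')}.$$

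If $i'<i$, then $u'$ is determined by $u$ and $i'$. The numbers $\kappa(u)$ are distinct, so summing the first bound over $u$ and $i'$ gives at most $r\varepsilon$. If $i<i'$, then $u$ is determined by $u'$ and $i$. For fixed $i$ the numbers $\kappa_i(u')$ are distinct, so summing the second bound gives at most $2r\varepsilon$.

Finally, suppose pick $k+1$ is ordinary and lies in block $b$. Then $b$ has at least $d^2$ earlier picks, and the pick is a candidate because it is not fresh. It also leaves the set of pinned variables unchanged. If pick $k+2$ is ordinary and lies in $b$, it is therefore a candidate too, and the two agree because $b$ is not inconsistent. Every failure of (a) or (b) is thus among the events bounded above. Summing over $k\le gr$ and $b\le g$, the failure probability is at most
$$g^2r\cdot4r\,2^{-d^2}\le1/g$$
for large $d$. □

**Theorem 5.5.** *For all sufficiently large $n$, there is an $n$-node cardinality instance with edge probabilities in $\{0,1/2,1\}$ for which*
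$$\frac{v^*}{v^{\rm ord}}=\Omega\left(\frac{\sqrt{\log n}}{(\log\log n)^{5/2}}\right).$$

*Proof.* Fix an ordering of the instance above, and suppose that (a) and (b) of Lemma 5.4 hold. When an ordinary pick is made in block $b$, every split with $b\in J$ is already closed. All blocks to the left of $b$ are therefore frozen from then on. By (a), the block indices of the ordinary picks are non-decreasing in time.

The first pick is special. By (b), each ordinary pick immediately follows either a special pick or an ordinary pick in a block of smaller index. The former happens at most $8r$ times by Lemma 5.3, and the latter fewer than $g$ times. The total number of picks is thus at most $16r+g\le17r$.

Accounting for the failure probability gives
$$v^{\rm ord}\le17r+\frac1g\cdot gr=18r.$$
With Proposition 5.2, we obtain $v^*/v^{\rm ord}\ge2^d/36$.

Given $n$, take the largest $d$ with $n_d\le n$ and pad the instance as in Theorem 4.5. By (5), $\ln n=\Theta(d^54^d)$. Hence $d=\Theta(\log\log n)$ and $2^d=\Theta(\sqrt{\log n}/(\log\log n)^{5/2})$. □

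Theorems 4.4 and 5.5 together give the following.

**Corollary 5.6.** *The largest adaptivity gap among $n$-node cardinality instances is $(\log n)^{1/2+o(1)}$.*

## 6 Conclusion

We showed that the worst-case hindsight gap of the DNP is $\Theta(\sqrt{\log n/\log\log n})$. This gives a guarantee for the simulation bound used in [15] under arbitrary probabilities and weights, and approximates the polytope of achievable probabilities within the same factor. In the cardinality case, a fixed ordering attains this guarantee, yet on some instances every ordering is almost as far from the optimal policy.

Several questions remain. For general weights, our upper bound on the adaptivity gap is only the $O(\log n/\log\log n)$ of (1), and we do not know whether orderings attain the square-root bound. In the cardinality case, the bounds on the adaptivity gap differ by a factor of order $(\log\log n)^2$.

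Finally, our policies require sampling hindsight packings or Gibbs distributions, or computing conditional probabilities. Under standard complexity assumptions, no efficient algorithm can match their guarantees in general, because deterministic node packing is a special case [13]. It would be useful to identify classes of non-uniform instances for which these steps can be carried out in polynomial time.

## References

[1] Saeed Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2):930–972, 2014.

[2] Mohammad Reza Aminian, Rad Niazadeh, and Pranav Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

[3] David B. Brown, James E. Smith, and Peng Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4):785–801, 2010.

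[4] Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[5] Brian C. Dean, Michel X. Goemans, and Jan Vondrák. Adaptivity and approximation for stochastic packing problems. In *Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms*, pages 395–404, 2005.

[6] Brian C. Dean, Michel X. Goemans, and Jan Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research*, 33(4):945–964, 2008.

[7] Martin Doležal, Jan Hladký, and András Máthé. Cliques in dense inhomogeneous random graphs. arXiv:1510.02335, 2015.

[8] Uriel Feige, Shafi Goldwasser, László Lovász, Shmuel Safra, and Mario Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

[9] David Gamarnik, Eren C. Kızıldağ, and Lutz Warnke. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450, 2025.

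[10] Oliver Göbel, Martin Hoefer, Thomas Kesselheim, Thomas Schleiden, and Berthold Vöcking. Online independent set beyond the worst-case: Secretaries, prophets, and periods. In *International Colloquium on Automata, Languages, and Programming*, pages 508–519, 2014.

[11] Rui Gong and Alejandro Toriello. Dynamic interval scheduling with random start and end times. arXiv:2602.07217, 2026.

[12] Geoffrey R. Grimmett and Colin J. H. McDiarmid. On colouring random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 77(2):313–324, 1975.

[13] Johan Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182(1):105–142, 1999.

[14] Mikhail Isaev and Mihyun Kang. On the chromatic number in the stochastic block model. arXiv:2109.00737, 2021.

[15] Christopher Muir and Alejandro Toriello. Dynamic node packing. Manuscript, Georgia Institute of Technology, November 2020.

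[16] Aviad Rubinstein. Beyond matroids: Secretary problem and prophet inequality with general constraints. In *Proceedings of the 48th ACM Symposium on Theory of Computing*, pages 324–332, 2016.

[17] Aviad Rubinstein and Sahil Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

[18] Hanrui Zhang. Tight bounds for downward-closed prophet and secretary problems. arXiv:2611.16880, 2026.
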